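\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What interpoint distances can detect in high dimension:\\ sharp sample-size exponents for log-concave populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy statistics, the logarithmic Gini covariance and many other $k$-sample statistics depend on the data only through interpoint distances. We determine what such a statistic can detect from $N$ observations in $\R^d$ when $d$ is much larger than $N$. Each observation is a log-concave signal, whose coordinates may be dependent, plus a small Gaussian measurement error. No moments beyond the second are assumed to match. For symmetric isotropic signals and $N\le d^{1-\varepsilon}$, the Gram matrix is close in total variation to that of vectors with the same lengths and independent uniform directions. For symmetric signals $Y$ with a general common covariance matrix $\Sigma$ there is an infinite sequence of thresholds. Below $N=d^{r/(r+1)}$, distances distinguish populations no better than the quadratic forms $\ip{Y}{\Sigma^{j}Y}$, $0\le j<r$. For $r=1$ symmetry is not needed. All these exponents are optimal. The bounds apply to every distance-based test, whatever the kernel, its tuning and the number of samples.
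\end{abstract}

\section{Introduction}\label{secintro}

Throughout, $X_1,\dots,X_N$ are independent random vectors in $\R^d$. If they form $k$ samples of sizes $n_1,\dots,n_k$, the empirical logarithmic Gini covariance of Henze and Jim\'enez-Gamero \cite{HJ} is
\[
\widehat c_{\log}=\sum_{j,l=1}^k\frac{n_jn_l}{N^2}\widehat L_{jl}-\sum_{j=1}^k\frac{n_j}{N}\widehat L_{jj},
\]
where $\widehat L_{jl}$ is the average logarithmic distance between distinct members of samples $j$ and $l$. Like energy statistics \cite{SR}, radial kernel statistics and nearest-neighbour statistics, it is a function of the interpoint distances, and hence of the Gram matrix
\[
W=\bigl(\ip{X_i}{X_j}\bigr)_{1\le i,j\le N}.
\]
In fixed dimension the resulting test is consistent against general alternatives. The authors of \cite{HJ} ask what happens when $d\gg N$, and suggest that the logarithm might lessen the effect of distance concentration. They also ask about data-driven exponents and about growing $k$.

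Particular distance statistics are well understood in high dimension. Hall, Marron and Neeman \cite{HMN} described the concentration of distances. Zhu and Shao \cite{ZS} and Chakraborty and Zhang \cite{CZ} showed that, for small samples, energy and kernel tests respond mainly to means and variances. The latter conjectured that the difficulty is intrinsic to distance and kernel methods. For linear images of independent variables, Yan and Zhang \cite{YZ} found the moments that a smooth kernel statistic detects at each polynomial sample size. These results leave open whether a better function of the distances could see much more.

To rule this out, one has to compare laws of $W$ in total variation. For standard Gaussian data, $W$ is close to a Gaussian matrix exactly when $N^3\ll d$; see \cite{BDER,JL}, and \cite{BBH,CWe} for refinements. Bubeck and Ganguly \cite{BG} obtained this threshold, up to logarithms, for the off-diagonal part of $W$ when the coordinates are i.i.d.\ and log-concave. The published total variation results known to us thus require either Gaussian data, or independent coordinates and $N\ll d^{1/3}$.

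Our purpose is to treat log-concave populations with dependent coordinates in the whole range $N\le d^{1-\varepsilon}$. The price is a Gaussian measurement error, which may tend to zero as a small power of $d$. There are three main results. First, in the symmetric isotropic case the angles between the observations behave like those of uniform points on a sphere, independently of the lengths. For example, distances cannot tell a noisy sample from an isotropic symmetric convex body from a second sample taken from any rotated copy. Second, under a general covariance matrix, one further quadratic form becomes visible at each of the sample sizes
\[
d^{1/2},\quad d^{2/3},\quad d^{3/4},\quad\dots,
\]
and nothing else does. Third, each of these exponents is attained by an explicit test.

The proof conditions on noisy values of the quadratic forms, joins two populations by a path along which these forms are almost constant, and expands the derivative along the path in cumulants. Several ingredients are borrowed. The step from concentration to isoperimetry follows Ledoux \cite{Le} and E.~Milman \cite{Mi}. Iterated Poincar\'e inequalities are a known device; see \cite{AW,Fa}. Cumulant expansions are standard in random matrix theory \cite{KKP,EKS}, and our estimate for tensor contractions is in the spirit of Mingo and Speicher \cite{MS}.

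Section~\ref{secmain} states the comparison theorems and their consequence for the $k$-sample problem. Sections~\ref{seccond}--\ref{secint} develop the conditioning, the tensor estimates and the interpolation, and Section~\ref{secproof} completes the proofs. Section~\ref{secsharp} shows that the exponents are optimal. Section~\ref{secopen} lists open problems.

\section{Comparison of Gram matrices}\label{secmain}

We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|_\op$ for the operator norm, and $\TV$ for the total variation distance between laws, with values in $[0,1]$. A random vector $Z$ is isotropic if $\BE Z=0$ and $\Cov(Z)=I$. It is symmetric if $-Z$ has the law of $Z$.

Let $d\ge3$ and $0<\sigma\le1$, and let $\Sigma$ be positive semidefinite with $\|\Sigma\|_\op\le1$ and $\tr\Sigma\ge\sigma d$. Our model is
\begin{equation}\label{model}
X_i=\Sigma^{1/2}Z_i+\sigma G_i,\qquad 1\le i\le N.
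\end{equation}
Here all $Z_i$ and $G_i$ are independent, the $G_i$ are standard Gaussian, and each $Z_i$ is isotropic with a log-concave density. The $Z_i$ may have different laws. For $r\ge1$ put
\[
Q_r=\bigl(\ip{Z_i}{\Sigma^aZ_i}\bigr)_{1\le i\le N,\,1\le a\le r},\qquad
\Delta_r=\sqrt{\frac Nd}+\sqrt{\frac{N^{r+1}}{d^r}}.
\]
Primes refer to a second array of the form \eqref{model} with the same $\Sigma$ and $\sigma$.

\begin{theorem}\label{thmmain}
Let $r\ge1$. If $r\ge2$, assume that all $Z_i$ and $Z_i'$ are symmetric. Then
\[
\TV(W,W')\le\TV(Q_r,Q_r')+\Bigl(\frac{\log d}{\sigma}\Bigr)^{C_r}\Delta_r,
\]
where $C_r$ depends only on $r$.
\end{theorem}

In the isotropic case the law of $W$ has an explicit approximation.

\begin{theorem}\label{thmsphere}
Let $\Sigma=I$. Let $W^\circ$ be the Gram matrix of $\|X_1\|U_1,\dots,\|X_N\|U_N$, where the $U_i$ are uniform on the unit sphere, independent of each other and of the data. Then
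\[
\TV(W,W^\circ)\le\Bigl(\frac{\log d}{\sigma}\Bigr)^{C}\frac{N}{\sqrt d}
\]
with an absolute constant $C$. If the $Z_i$ are symmetric, $\varepsilon>0$ and $N\le d^{1-\varepsilon}$, then
\[
\TV(W,W^\circ)\le\Bigl(\frac{\log d}{\sigma}\Bigr)^{C_\varepsilon}\sqrt{\frac Nd}.
\]
\end{theorem}

Call a test distance-based if it is a possibly randomized function of the interpoint distances and the sample labels.

\begin{corollary}\label{cortest}
Consider $k$ populations of the form \eqref{model}, symmetric if $r\ge2$, under which $(\ip{Z}{\Sigma^aZ})_{a\le r}$ has the same law. Every distance-based level-$\gamma$ test of homogeneity has power at most $\gamma+(\sigma^{-1}\log d)^{C_r}\Delta_r$, whatever $k$ and $n_1,\dots,n_k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thmmain} with all $Z_i'$ drawn from the first population.
\end{proof}

This covers the permutation test based on $\widehat c_{\log}$, and every procedure that selects or combines exponents and bandwidths by looking at the distances. For fixed $\sigma$, the excess of power over level vanishes if $N\le d^{r/(r+1)-\varepsilon}$. For symmetric isotropic populations with a common law of $\|Z\|$, it vanishes if $N\le d^{1-\varepsilon}$.

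\medskip
\noindent\emph{Conventions for Sections~\ref{seccond}--\ref{secproof}.} The integer $r$ is fixed. We write $A\lesssim B$ if $A\le(\sigma^{-1}\log d)^CB$, where $C$ depends only on $r$. The orders of all tensors and derivatives will be bounded in terms of $r$. The assertion $\TV\lesssim\Delta_r$ is trivial unless $d$ is large, $\sigma^{-1}$ is at most a prescribed small power of $d$, and
\begin{equation}\label{ratio}
N/d\le d^{-1/(r+1)}.
\end{equation}
We assume all three. Until the end of Section~\ref{secproof}, we also assume that the $Z_i$ and $Z_i'$ have smooth positive densities.

\section{Conditioning on quadratic forms}\label{seccond}

We use three published facts about an isotropic log-concave law $\mu$ in dimension at most $2d$. By Klartag \cite{Kl},
\begin{equation}\label{kls}
\Var_\mu f\le C\log d\;\BE_\mu\|\nabla f\|^2.
\end{equation}
By Gromov and Milman \cite{GM}, this implies, for $1$-Lipschitz $f$,
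\begin{equation}\label{conc}
\mu(|f-\BE_\mu f|\ge s)\le C\exp\bigl(-s/(C\sqrt{\log d})\bigr).
\end{equation}
By Carbery and Wright \cite{CWr}, polynomials $f$ of degree at most two satisfy
\begin{equation}\label{cw}
\|f\|_{L^q(\mu)}\le Cq^2\|f\|_{L^2(\mu)},\qquad q\ge2.
\end{equation}

Put
\[
q=\log^5d,\qquad\delta=e^{-q},\qquad t=\log^{12}d,\qquad\beta=12rt.
\]
Let $\psi(x)=\sqrt{1+x^2}$, and let $\rho$ be the probability density proportional to $e^{-\psi(x/\beta)}$. Then $\rho(x)\le e^{-|x|/\beta}$.

Let $R=(R_1,\dots,R_N)$ be obtained from $Q_r$ by adding independent errors with density $\rho$ to all entries. Let $p_i$ be the density of $R_i\in\R^r$. We call $x=(x_1,\dots,x_N)$ \emph{admissible} if $p_i(x_i)\ge\delta$ for every $i$. By Markov's inequality,
\begin{equation}\label{adm}
\PP(p_i(R_i)<\delta)\le\delta(2d^4)^r+\PP\bigl(R_i\notin[-d^4,d^4]^r\bigr)\lesssim d^{-3}.
\end{equation}
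Define $R'$ in the same way, and take the two arrays to be independent.

Fix an $x$ that is admissible for both arrays, and condition on $R=x$ and $R'=x$. Next observe $R_i''$, the vector $(\ip{Z_i}{\Sigma^aZ_i'})_{a\le r}$ plus independent errors with density $\rho$. Call a value of $R''$ admissible if, for every $i$, the conditional density of $R_i''$ at that value is at least $\delta$. Condition on such a value as well.

The vectors $\zeta_i=(Z_i,Z_i')\in\R^{2d}$ are then still independent. Drop the index $i$. The conditional law $\nu$ of $\zeta$ and its original isotropic log-concave law $\mu$ satisfy
\begin{equation}\label{post}
\frac{d\nu}{d\mu}=A\prod_{j=1}^{3r}\rho(y_j-f_j),\qquad A\le\delta^{-3}.
\end{equation}
Here $f_1,\dots,f_{3r}$ are the observed quadratic forms, $\|\nabla^2f_j\|_\op\le2$, and the $y_j$ are the recorded values. If $\mu$ is symmetric, so is $\nu$. From here to the end of Section~\ref{secint}, expectations refer to these conditional laws.

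\begin{proposition}\label{propcond}
For all vectors $u$, matrices $T$ and smooth functions $f$,
\begin{enumerate}
\item[(a)] $\|\ip{u}{\zeta}\|_{L^q}\lesssim\|u\|$ and $\|\ip{\zeta}{T\zeta}-\tr T\|_{L^q}\lesssim\|T\|$. In particular, $\|\BE\zeta\|\lesssim1$ and $\|\BE\zeta\zeta^\top-I\|\lesssim1$.
\item[(b)] $\|f_j(\zeta)-y_j\|_{L^2}\lesssim1$ for each $j$.
\item[(c)] $\Var f(\zeta)\lesssim\BE\|\nabla f(\zeta)\|^2+\delta^{1/2}\|f(\zeta)\|_{L^4}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two bounds in (a) hold in $L^2(\mu)$ by isotropy and \eqref{kls}. They pass to $L^q(\mu)$ by \eqref{cw}, and to $L^q(\nu)$ because $\nu\le\delta^{-3}\mu$ and $\delta^{-3/q}=e^3$. The other two follow by duality. For (b), note that \eqref{post} gives $\nu(|f_j-y_j|>\beta(3q+s))\le e^{-s}$.

We prove (c). Since $\psi$ is convex and $1$-Lipschitz, $\nu$ has a density $e^{-V}$ with
\[
\nabla^2V\ge-\frac{6r}{\beta}I=-\frac1{2t}I.
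\]
Under this curvature bound, the diffusion semigroup of $\nu$ satisfies
\[
\|\nabla P_tg\|_{L^\infty}\le t^{-1/2}\|g\|_{L^\infty},\qquad
\|g-P_tg\|_{L^1}\le2\sqrt t\,\BE\|\nabla g\|;
\]
see \cite[Section~5]{Le}. Let $g$ be locally Lipschitz with values in $[0,1]$, with $\nu(g=0)\ge1/2$ and $a:=\nu(g=1)\ge\delta$. We claim that
\begin{equation}\label{cheeger}
\BE\|\nabla g\|\ge a/(12\sqrt t).
\end{equation}
Otherwise $\nu(|g-P_tg|>1/3)\le a/2$. Both sets $\{P_tg\ge2/3\}$ and $\{P_tg\le1/3\}$ then have $\nu$-measure at least $\delta/2$, and so $\mu$-measure at least $\delta^4/2$. Applying \eqref{conc} to $\sqrt t\,P_tg$ gives $\sqrt t\le Cq\sqrt{\log d}$, which is false for large $d$.

Let $m$ be a median of $f$, let $u=(f-m)_+$, and put $s_0=\sup\{s\ge0:\nu(u\ge s)\ge\delta\}$. Apply \eqref{cheeger} to thin horizontal slices of $H=\min(u,s_0)^2$ and sum. This gives
\[
\BE H\le12\sqrt t\,\BE\|\nabla H\|\le24\sqrt t\,(\BE H)^{1/2}(\BE\|\nabla f\|^2)^{1/2}.
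\]
Moreover $\BE u^2\le\BE H+\delta^{1/2}\|u\|_{L^4}^2$, because $\nu(u>s_0)\le\delta$. The same argument applies to $(m-f)_+$. Since $|m|\le2\|f\|_{L^4}$, part (c) follows.
\end{proof}

Part (a) used only $\nu\le\delta^{-3}\mu$, so it also holds before conditioning on $R''$. The argument for \eqref{adm} therefore shows that, given $R=R'=x$, the value of $R''$ is inadmissible with probability $\lesssim d^{-2}$.

We shall apply (c) only to functions bounded by $d^C(1+\|\zeta\|)^C$. Its last term is then smaller than every power of $1/d$.

\section{Cumulant tensors and their contractions}\label{seccum}

A division of the indices of a tensor $T$ into two nonempty groups turns $T$ into a matrix, called a flattening. Let $\|T\|_\fl$ be the largest operator norm of a flattening. For a vector put $\|T\|_\fl=\|T\|$. For tensors over $\R^d$,
\[
\|T\|_\fl\le\|T\|\le\sqrt d\,\|T\|_\fl.
\]
We write $\kappa(\cdot,\dots,\cdot)$ for joint cumulant tensors, and $\kappa_m$ for the $m$th cumulant tensor of $\zeta$.

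\begin{proposition}\label{propcum}
The following hold.
\begin{enumerate}
\item[(a)] $\|\kappa(y,\zeta,\dots,\zeta)\|\lesssim\|y\|_{L^2}$ for every real polynomial $y=y(\zeta)$.
\item[(b)] $\|\kappa_m\|_\fl\lesssim1$.
\item[(c)] If the distinct values among $j_1,\dots,j_m$ occur with multiplicities $m_1,m_2,\dots$, then, for every tensor $S$,
\[
\BE\ip{S}{\zeta_{j_1}\otimes\dots\otimes\zeta_{j_m}}^2\lesssim\|S\|^2\prod_l d^{\lfloor m_l/2\rfloor}.
\]
\item[(d)] If $f$ and its derivatives up to order $L$ are bounded by $d^C(1+\|\zeta\|)^C$, then
\[
\Bigl\|\BE[\zeta f]-\sum_{m=0}^{L-1}\frac1{m!}\kappa_{m+1}[\,\cdot\,,\BE\nabla^mf]\Bigr\|
\lesssim(\BE\|\nabla^Lf\|^2)^{1/2}+\delta^{1/5}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lambda(u)=\log\BE e^{\ip{u}{\zeta}}$, and define the Appell polynomials $A_m$ by
\[
e^{\ip{u}{\zeta}-\Lambda(u)}=\sum_{m\ge0}\frac{\ip{A_m(\zeta)}{u^{\otimes m}}}{m!}.
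\]
For $m\ge1$ and symmetric $S$ we have $\BE A_m=0$ and $\nabla\ip{S}{A_m}=mS[\,\cdot\,,A_{m-1}]$. Proposition~\ref{propcond}(c) and induction give
\begin{equation}\label{appell}
\|\ip{S}{A_m}\|_{L^2}\lesssim\|S\|.
\end{equation}
By symmetrization this holds for every $S$. The cumulant in (a) equals $\BE[yA_m]$, so (a) follows.

The generating function of $\BE[A_a\otimes A_b]$ is $\exp(\Lambda(u+v)-\Lambda(u)-\Lambda(v))$. Hence $\BE[A_a\otimes A_b]$ is a sum of products of cumulants, taken over the partitions all of whose blocks meet both the first $a$ and the last $b$ indices. As a matrix it has operator norm $\lesssim1$, by \eqref{appell}. One term of the sum is the flattening of $\kappa_{a+b}$. Every other term is a tensor product of flattenings of lower cumulants. Thus (b) follows by induction, the case $m=1$ being part of Proposition~\ref{propcond}(a).

By (b) and the moment-cumulant formula, $\|\BE\zeta^{\otimes j}\|^2\lesssim d^{\lfloor j/2\rfloor}$. The tensor $\zeta^{\otimes m}$ is the symmetrization of $\sum_j\binom mjA_{m-j}\otimes\BE\zeta^{\otimes j}$. Together with \eqref{appell}, this proves (c) when all $j_l$ coincide. The general case follows because the second-moment operator of a tensor product of independent factors is the tensor product of their second-moment operators.

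For (d), let $g=f-\sum_{m<L}\ip{\BE\nabla^mf}{A_m}/m!$. Then $\BE\nabla^jg=0$ for $j<L$, and $\nabla^Lg=\nabla^Lf$. Applying Proposition~\ref{propcond}(c) $L$ times, coordinate by coordinate, bounds $\|g\|_{L^2}$ by the right side of (d). The left side is $\|\BE[\zeta g]\|\lesssim\|g\|_{L^2}$.
\end{proof}

A \emph{network} is a connected multigraph without loops that carries a tensor over $\R^d$ at each node. Every edge contracts one index at each of its two nodes. The remaining indices are called open. With $n$ nodes and $e$ edges, the cycle rank is $c=e-n+1$.

\begin{proposition}\label{propnet}
Suppose that a network has at least one open index and that all its node tensors have $\|\cdot\|_\fl\lesssim1$. Let $T$ be its contraction. Then there is an integer $0\le s\le\min(c,e/2)$ with
\[
\|T\|_\fl^2\lesssim d^{s},\qquad\|T\|^2\lesssim d^{\max(1,s)}.
\]
\end{proposition}

\begin{proof}
Let $S_1\cdot S_2$ be a contraction along $m\ge1$ pairs of indices. If $S_2$ has further indices, then
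\begin{equation}\label{m1}
\|S_1\cdot S_2\|\le\|S_1\|\,\|S_2\|_\fl.
\end{equation}
If both tensors have further indices, then
\begin{equation}\label{m2}
\|S_1\cdot S_2\|_\fl\le\|S_1\|_\fl\|S_2\|_\fl.
\end{equation}
Indeed, in any flattening of $S_1\cdot S_2$, one of the two tensors has an input index and the other has an output index. Direct the contracted indices from the former to the latter. The flattening is then a composition of flattenings of $S_1$ and $S_2$, each tensored with an identity.

Now merge adjacent nodes one pair at a time, always contracting all $m$ edges between them. No loops arise, and at least one of the two nodes has further indices. Call a merger costly if $m\ge2$ and one of the nodes has no further index. A costly merger removes at least two edges and lowers the cycle rank, so there are at most $\min(c,e/2)$ of them.

We claim that a tensor built with $s$ costly mergers has $\|\cdot\|_\fl\lesssim d^{s/2}$, and also $\|\cdot\|\lesssim d^{s/2}$ if $s\ge1$. We use induction. If both nodes have further indices, apply \eqref{m2}. If in addition $s\ge1$, apply \eqref{m1} with $S_1$ a factor that already contains a costly merger. If $S_1$ has no further index, apply \eqref{m1} together with $\|S_1\|=\|S_1\|_\fl$ for $m=1$ and $\|S_1\|\le\sqrt d\,\|S_1\|_\fl$ for $m\ge2$. This proves the claim. For $s=0$, finish with $\|T\|\le\sqrt d\,\|T\|_\fl$.
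\end{proof}

\section{Interpolation between two populations}\label{secint}

Let $w$ and $w'$ be the Gram matrices of the vectors $\Sigma^{1/2}Z_i$ and $\Sigma^{1/2}Z_i'$, with the diagonals replaced by zeros. The next result is the main step of the proof.

\begin{proposition}\label{propint}
There is an $m_0=m_0(r)$ with the following property. Let $F$ be a smooth function on the symmetric $N\times N$ matrices with zero diagonal, such that
\begin{equation}\label{smooth}
\sup\|\nabla^mF\|\lesssim d^{-m/2},\qquad0\le m\le m_0.
\end{equation}
Assume symmetry if $r\ge2$. Then $|\BE F(w)-\BE F(w')|\lesssim\Delta_r$.
\end{proposition}

\begin{proof}
Here $O(1)$ denotes a matrix of Euclidean norm $\lesssim1$, or a real random variable of $L^2$ norm $\lesssim1$.

\medskip
\noindent\emph{Step 1: the path.} Put $K_i=\BE Z_iZ_i'^\top$, which is $O(1)$ by Proposition~\ref{propcond}(a). For $0\le\theta\le\pi/2$ define
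\[
U_i=\cos\theta\,Z_i+\sin\theta\,Z_i',\qquad
Y_i=\Sigma^{1/2}(I-\sin\theta\cos\theta\,K_i)U_i.
\]
This path runs from $\Sigma^{1/2}Z_i$ to $\Sigma^{1/2}Z_i'$. Let a dot denote $d/d\theta$, and drop $i$. Write $U=J\zeta$, so that $JJ^\top=I$ and $\dot JJ^\top=0$. Then $Y=M\zeta$ and $\dot Y=\dot M\zeta$, where $M=\Sigma^{1/2}J+O(1)$ and $\dot M=\Sigma^{1/2}\dot J+O(1)$. In particular, Proposition~\ref{propcum} applies equally to $Y$ and $\dot Y$, and
\begin{equation}\label{covs}
\Cov(Y)=\Sigma+O(1),\qquad\Cov(\dot Y,Y)=O(1).
\end{equation}
The factor containing $K$ was inserted in order to have
\begin{equation}\label{level}
\ip{\dot Y}{\Sigma^{a-1}Y}=O(1),\qquad1\le a\le r.
\end{equation}
To verify this, use Proposition~\ref{propcond}(b) and the equality of the recorded values of $R$ and $R'$. They give
\begin{align*}
\ip{\dot U}{\Sigma^aU}
&=\sin\theta\cos\theta\bigl(\ip{Z'}{\Sigma^aZ'}-\ip{Z}{\Sigma^aZ}\bigr)+\cos2\theta\,\ip{Z}{\Sigma^aZ'}\\
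&=\cos2\theta\,\tr(\Sigma^aK)+O(1).
\end{align*}
The difference $\ip{\dot Y}{\Sigma^{a-1}Y}-\ip{\dot U}{\Sigma^aU}$ is a quadratic form in $\zeta$ with matrix $O(1)$. Since $\dot JJ^\top=0$, its trace is $-\cos2\theta\,\tr(\Sigma^aK)+O(1)$. Proposition~\ref{propcond}(a) now yields \eqref{level}.

Evaluate $F$ at the matrix with off-diagonal entries $\ip{Y_i}{Y_j}$, and let $\partial_{ij}$ be the derivative in the variable $w_{ij}=w_{ji}$. It suffices to bound, uniformly in $\theta$,
\begin{equation}\label{deriv}
\frac d{d\theta}\BE F=\sum_{i\ne j}\BE\bigl[\partial_{ij}F\;\ip{\dot Y_i}{Y_j}\bigr].
\end{equation}

\medskip
\noindent\emph{Step 2: diagrams.} A \emph{diagram} $\mathcal D$ consists of the following data.
\begin{itemize}
\item There are $e$ edges, each with two ends. One of the $2e$ ends is marked.
\item The ends are partitioned into $v$ \emph{classes}. The two ends of an edge lie in different classes.
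\item There are $n$ disjoint nonempty sets of ends, called \emph{nodes}, each contained in one class. The other ends are \emph{free}.
\end{itemize}
We require that the graph whose vertices are the nodes and the individual free ends be connected.

Let $\iota$ assign distinct labels in $\{1,\dots,N\}$ to the classes. Attach $Y_i$ to each end with label $i$, or $\dot Y_i$ if the end is marked. Attach to each node the joint cumulant tensor of the vectors at its ends. Contracting the node tensors and the vectors at the free ends along the edges gives a scalar $V_\iota$. Let $\partial^\iota$ be the product of the $\partial_{ij}$ over the edges, and put
\[
\mathcal T(\mathcal D)=\sum_\iota\BE[\partial^\iota F\;V_\iota].
\]
By \eqref{smooth} and the Cauchy--Schwarz inequality in $\iota$,
\begin{equation}\label{basic}
|\mathcal T(\mathcal D)|\lesssim d^{-e/2}N^{v/2}\max_\iota\|V_\iota\|_{L^2}.
\end{equation}
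The sum \eqref{deriv} comes from the diagram with one edge and no node.

Suppose that $\mathcal D$ has a free end, with label $i$. Apply Proposition~\ref{propcum}(d) to each coordinate of the vector at that end, taking for $f$ the conditional expectation of the remaining factors given $\zeta_i$. The chosen end becomes part of a new node. A derivative in $\zeta_i$ can act on another free end of the same class, and that end then joins the node. It can also act on $\partial^\iota F$, through
\begin{equation}\label{chain}
\nabla_{\zeta_i}\partial^\iota F=\sum_{j\ne i}\partial_{ij}\partial^\iota F\;M_i^\top Y_j.
\end{equation}
This creates an edge from the new node to a new free end, in an old class or a new one. Thus $\mathcal T(\mathcal D)$ equals a remainder plus a linear combination of terms $\mathcal T(\mathcal D')$, with boundedly many terms and bounded coefficients.

Put $L_0=8(r+1)+6$. Continue to expand every diagram that has a free end and fewer than $L_0$ edges, always to a fixed order $L$ chosen in Step~3. Each expansion increases the number of ends that lie in nodes, so every branch stops within $2L_0$ expansions. Only derivatives of order at most $m_0=L_0+L$ occur.

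\medskip
\noindent\emph{Step 3: remainders.} For $l\ge1$ we have $Nd^{\lfloor l/2\rfloor}\le(Nd)^{l/2}$. Grouping the indices by their pattern of coincidences, Proposition~\ref{propcum}(c) therefore gives
\[
\sum_{j_1,\dots,j_m\ne i}\BE\ip{S}{Y_{j_1}\otimes\dots\otimes Y_{j_m}}^2\lesssim(Nd)^{m/2}\|S\|^2.
\]
These $Y_j$ are independent of $\zeta_i$. Iterate \eqref{chain}, fix $\zeta_i$, test against a unit tensor, and use \eqref{smooth} and Cauchy--Schwarz. For every real polynomial $\xi$ in $\zeta_1,\dots,\zeta_N$ we obtain
\begin{equation}\label{rem}
\bigl\|\BE[\xi\,\nabla^m_{\zeta_i}\partial^\iota F\mid\zeta_i]\bigr\|
\lesssim\BE[\xi^2\mid\zeta_i]^{1/2}(N/d)^{m/4}.
\end{equation}

In each expansion of Step~2, $f$ is the conditional expectation of $\partial^\iota F$ times a polynomial of degree less than $2L_0$. So at least $L-2L_0$ of the derivatives in $\nabla^Lf$ fall on $\partial^\iota F$. The number of labellings, the number of coordinates of the differentiated polynomials, and their $L^2$ norms are all $\lesssim$ a power of $d$ whose exponent depends only on $L_0$. By \eqref{rem}, the total remainder is
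\[
\lesssim d^{C_0}\bigl((N/d)^{(L-2L_0)/4}+\delta^{1/5}\bigr),
\]
where $C_0$ does not depend on $L$. By \eqref{ratio}, we can choose $L=L(r)$ so that this is $\lesssim1/d$.

\medskip
\noindent\emph{Step 4: final diagrams with free ends.} Such a diagram has $e\ge L_0$. Suppose that it has $\ell$ free ends, lying in $v'$ classes, so that $v\le n+v'$. Its nodes form a network with $\ell$ open indices, $e-\ell$ edges and cycle rank $e-\ell-n+1$. By Proposition~\ref{propnet}, its contraction $T$ satisfies
\[
\|T\|^2\lesssim\min\bigl(d^{2+e-\ell-n},\,d^{1+(e-\ell)/2}\bigr).
\]
Proposition~\ref{propcum}(c) gives $\BE V_\iota^2\lesssim\|T\|^2\min(d^{\ell-v'},d^{\ell/2})$. Hence $\BE V_\iota^2\lesssim\min(d^{2+e-v},d^{1+e/2})$, and \eqref{basic} yields
\[
\mathcal T(\mathcal D)^2\lesssim\min\bigl(d^2(N/d)^v,\;d^{1+v-e/2}\bigr)\le d^{-2}.
\]
For the last inequality, use the first entry and \eqref{ratio} if $v\ge4(r+1)$, and the second entry otherwise.

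\medskip
\noindent\emph{Step 5: diagrams without free ends.} Now $V=V_\iota$ is the contraction of a network with no open index, with $n\ge2$ nodes and cycle rank $c$. Since $v\le n$, inequality \eqref{basic} gives
\begin{equation}\label{closed}
|\mathcal T(\mathcal D)|\lesssim(N/d)^{n/2}\,d^{-(c-1)/2}\max_\iota|V_\iota|.
\end{equation}
We shall prove
\begin{align}
|V|&\lesssim d^{c/2}&&\text{in all cases},\label{v1}\\
|V|&\lesssim d^{(c-1)/2}&&\text{if the laws are symmetric and $n\le r$}.\label{v2}
\end{align}
Diagrams with $n>r$ then contribute $\lesssim\sqrt d\,(N/d)^{(r+1)/2}$, and those with $2\le n\le r$ contribute $\lesssim N/d$. This will complete the proof.

If the network is a cycle, then $c=1$, and \eqref{covs} gives
\[
V=\tr\bigl(\Cov(\dot Y_i,Y_i)\Sigma^{n-1}\bigr)+O(1),
\]
where $i$ labels the marked end. So \eqref{v1} follows from \eqref{covs}, and \eqref{v2} follows from \eqref{level}.

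For any other network, delete an edge of a spanning tree. This divides the nodes into two connected parts, with cycle ranks $c_1$ and $c_2$, joined by $m$ edges. We have $c=c_1+c_2+m-1$. If there is a bridge, we may take $m=1$, and the flattening bound of Proposition~\ref{propnet} gives \eqref{v1}. For any $m$, the same proposition gives
\begin{equation}\label{split}
V^2\lesssim d^{\max(1,c_1)+\max(1,c_2)}.
\end{equation}
If there is no bridge, then $m\ge2$ and $c\ge2$, and the exponent in \eqref{split} is at most $c$. This proves \eqref{v1}.

For \eqref{v2} we may assume that all degrees are even, since odd cumulants vanish. Suppose that two nodes have degree at least four, and choose the division so as to separate them. The number $m$ is even. If $m\ge4$, the exponent in \eqref{split} is at most $c_1+c_2+2\le c-1$. If $m=2$, summing the degrees in each part shows that $c_1,c_2\ge1$, and the exponent is $c-1$.

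In the remaining case there is one central node, of degree $2c\ge4$, with $c$ cycles attached to it. Each cycle contracts two indices of the central cumulant with a product of $j$ covariance matrices, where $1\le j\le r-1$. By \eqref{covs}, this product is $O(1)$ if one of these $j$ nodes contains the marked end, and is $\Sigma^j+O(1)$ otherwise. By Proposition~\ref{propcum}(b), the whole contraction is $\lesssim$ the product of the Euclidean norms of the $c$ matrices. Any term containing an $O(1)$ matrix therefore satisfies \eqref{v2}. We are left with
\[
\kappa(\dot Y,Y,Y,\dots,Y)[\Sigma^{j_1},\dots,\Sigma^{j_c}].
\]
Put $y=\ip{\dot Y}{\Sigma^{j_1}Y}$, and let $\mathbf Y$ stand for the last $2c-2$ arguments. The formula for a cumulant with a product as one argument reads
\begin{equation}\label{product}
\kappa(\dot Y,Y,\mathbf Y)[\Sigma^{j_1},\,\cdot\,]
=\kappa(y,\mathbf Y)-\sum_{B}\ip{\kappa(\dot Y,\mathbf Y_B)}{\Sigma^{j_1}\kappa(Y,\mathbf Y_{B^c})}.
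\end{equation}
Here $B$ runs over the subsets of those arguments, and the inner product contracts the first indices. By \eqref{level} and Proposition~\ref{propcum}(a), $\|\kappa(y,\mathbf Y)\|\lesssim1$. Its contraction with the other $c-1$ matrices is thus $\lesssim d^{(c-1)/2}$.

Only sets $B$ of odd size contribute to the sum, so at least one of those $c-1$ matrices links $B$ to $B^c$. Let $l_1$ and $l_2$ count the matrices acting inside $B$ and inside $B^c$. Then $l_1+l_2\le c-2$. A cumulant contracted with $l$ such matrices, with some indices left over, has Euclidean norm $\lesssim d^{\max(1,l)/2}$. The linking matrices have operator norm at most one. If $c\ge3$, then $\max(1,l_1)+\max(1,l_2)\le c-1$, as required. If $c=2$, the first cumulant is $\Cov(\dot Y,Y)=O(1)$, and the term is $\lesssim\sqrt d$. This proves \eqref{v2}.
\end{proof}

\section{Proofs of the comparison theorems}\label{secproof}

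The measurement error turns an arbitrary test into a function satisfying \eqref{smooth}. This is the only place where it is used.

\begin{proposition}\label{proptv}
Assume symmetry if $r\ge2$, and let $x$ be admissible for both arrays. Then the law of $W$ given $R=x$ and the law of $W'$ given $R'=x$ are at total variation distance $\lesssim\Delta_r$.
\end{proposition}

\begin{proof}
At a cost $\lesssim d^{-2}$, we may also condition on an admissible value of $R''$. Fix a Borel set $\mathcal A$. For an $N\times d$ matrix $Y$, put
\[
\Phi(Y)=\PP\bigl((Y+\sigma G)(Y+\sigma G)^\top\in\mathcal A\bigr),
\]
where $G$ is a standard Gaussian matrix. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\nabla^m\Phi\|\le\sqrt{m!}\,\sigma^{-m}$. By rotation invariance, $\Phi(Y)=\varphi(YY^\top)$, where $\varphi(H)=\Phi([H^{1/2},0])$.

Let $\tau=\tr\Sigma$ and $\mathcal U=\{H:\|H-\tau I\|_\op<\tau/2\}$. The linear map
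\[
E_1\otimes\dots\otimes E_m\longmapsto B_0E_1B_1\cdots E_mB_m
\]
contracts $m-1$ pairs of indices, so its norm for the Euclidean norms is at most $N^{(m-1)/2}\prod_j\|B_j\|_\op$. Apply this to each term of the differentiated binomial series for $H^{1/2}$ around $\tau I$. On $\mathcal U$, the $m$th derivative of $H\mapsto H^{1/2}$, viewed as a linear map on the $m$th tensor power, has norm at most $C_m\tau^{1/2-m}N^{(m-1)/2}\lesssim d^{-m/2}$. The chain rule gives
\begin{equation}\label{phi}
\|\nabla^m\varphi\|\lesssim d^{-m/2}\quad\text{on }\mathcal U.
\end{equation}

Let $D$ be the diagonal matrix of the recorded values of $\ip{Z_i}{\Sigma Z_i}$. It is the same for both arrays. By Proposition~\ref{propcond}(a) and (b), $\|D-\tau I\|_\op\lesssim\sqrt d$, which is at most $\tau/8$ under our conventions. Let $s=2\lceil\log d\rceil$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and define
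\[
u(w)=\tr\bigl[(4w/\tau)^s\bigr],\qquad F(w)=\varphi(D+w)\,\chi(u(w)),
\]
with $F=0$ where $u\ge1$. Where $u\le1$, we have $\|w\|_\op\le\tau/4$, hence $D+w\in\mathcal U$, and
\[
\|\nabla^mu\|\le(4s/\tau)^mN^{m/2}\lesssim d^{-m/2},\qquad m\ge1.
\]
Thus $F$ satisfies \eqref{smooth}, and $|\BE F(w)-\BE F(w')|\lesssim\Delta_r$ by Proposition~\ref{propint}.

Now let $Y$ have rows $Y_i=\Sigma^{1/2}Z_i$. It remains to show that
\begin{equation}\label{end}
\BE|\varphi(YY^\top)-F(w)|\lesssim\sqrt{N/d};
\end{equation}
the primed array is treated in the same way. We use the inequality
\[
\BE\Bigl\|\sum_iy_iy_i^\top\Bigr\|_\op\le2\Bigl\|\sum_i\BE y_iy_i^\top\Bigr\|_\op+C\log d\;\BE\max_i\|y_i\|^2
\]
for independent vectors of dimension at most $d$; see \cite{Tr}. By Proposition~\ref{propcond}(a), $\|\BE Y_iY_i^\top\|_\op\lesssim1$, and $\BE\max_i\|AY_i\|^2\lesssim\|A\|^2$ for every fixed matrix $A$. Taking $y_i=Y_i$ gives $\BE\|Y\|_\op^2\lesssim d$. For a set $B$ of rows, condition on $Y_{B^c}$ and take $y_i=Y_{B^c}Y_i$, $i\in B$. This gives $\BE\|Y_BY_{B^c}^\top\|_\op^2\lesssim Nd$.

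The matrix $w$ is four times the average over all $B$ of its $B\times B^c$ block. Hence $\BE\|w\|_\op\lesssim\sqrt{Nd}$. Since $(2N)^{1/s}$ is bounded, Markov's inequality gives $\PP(u(w)>1/2)\lesssim\sqrt{N/d}$. Moreover, $\BE\|YY^\top-(D+w)\|\lesssim\sqrt N$ by Proposition~\ref{propcond}(b). Outside an event of probability $\lesssim\sqrt{N/d}$, we therefore have $F(w)=\varphi(D+w)$, and both $YY^\top$ and $D+w$ lie in the convex set $\mathcal U$. Now \eqref{phi} with $m=1$ proves \eqref{end}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Couple $R$ and $R'$ maximally. By \eqref{adm} and Proposition~\ref{proptv},
\begin{equation}\label{withR}
\TV(W,W')\le\TV(R,R')+(\sigma^{-1}\log d)^{C_r}\Delta_r.
\end{equation}
To remove the smoothness assumption, replace each $Z_i$ by $(Z_i+\eta\widetilde G_i)/\sqrt{1+\eta^2}$, with new standard Gaussian vectors $\widetilde G_i$, and treat $Z_i'$ likewise. This preserves isotropy, log-concavity and symmetry. As $\eta\to0$, the laws of $R$, $R'$ and of the observations converge in total variation, because each contains an independent error with a fixed density. So \eqref{withR} holds in general. Finally, $\TV(R,R')\le\TV(Q_r,Q_r')$.
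\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmsphere}]
By the same approximation, we may assume smooth densities. Take the $Z_i'$ standard Gaussian. By \eqref{conc}, with probability at least $1-1/d$ we have $|\|Z_i\|^2-d|\le\sqrt d\log^2d$ for all $i$, and all errors in $R$ are at most $\beta\log^2d$ in absolute value. Within distance one of such a value of $\|Z_i\|^2$, the $\chi^2_d$ density is at least $\exp(-C\log^4d)$. On this event, therefore,
\[
p_i'(R_i)\ge\exp(-C'\log^4d)\ge\delta,\qquad1\le i\le N.
\]
Thus $R$ is admissible for both arrays outside an event of probability $\lesssim1/d$.

Given $R$, draw the vectors $Z_i^*$ independently from the conditional laws of $Z_i'$ given $R_i'=R_i$. Let $W^*$ be the Gram matrix of the vectors $Z_i^*+\sigma G_i$. By Proposition~\ref{proptv}, $\TV(W,W^*)\lesssim\Delta_r$. These vectors are independent and spherically symmetric. Consider the Markov kernel that keeps the lengths and draws new uniform directions. It fixes the law of $W^*$ and maps the law of $W$ to that of $W^\circ$. Consequently,
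\[
\TV(W,W^\circ)\le2\TV(W,W^*)\lesssim\Delta_r.
\]
For the first assertion, use $\Delta_1\le2N/\sqrt d$. For the second, take $r=\lceil1/\varepsilon\rceil$, so that $\Delta_r\le2\sqrt{N/d}$.
\end{proof}

\section{Detection above the thresholds}\label{secsharp}

Fix $\sigma\in(0,1/2]$, let $d\to\infty$, and consider two samples of size $N/2$. Call two populations $P$ and $P'$ of the form \eqref{model} \emph{separable} if some distance-based test of $(P,P)$ against $(P,P')$ has both error probabilities tending to zero. The proof of Corollary~\ref{cortest} bounds the power in exactly this testing problem.

\begin{theorem}\label{thmsharp}
In each of the following cases there are populations of the form \eqref{model} with the stated properties.
\begin{enumerate}
\item[(a)] Let $r\ge1$, and let $d$ run through the multiples of $r+1$. The populations are symmetric, have the same law of $(\ip{Z}{\Sigma^aZ})_{a\le r}$, and are separable if $N/d^{r/(r+1)}\to\infty$.
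\item[(b)] The populations have $\Sigma=I$ and the same law of $\|Z\|$, and are separable if $N/\sqrt d\to\infty$.
\item[(c)] The populations are symmetric, have $\Sigma=I$ and the same law of $\|Z\|$, and are separable if $N/d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Sigma$ have $r+1$ fixed distinct eigenvalues in $[1/2,1]$, with equal multiplicities. Let $Z$ be standard Gaussian, and put
\[
y_a(z)=\frac{\ip{z}{\Sigma^az}-\tr\Sigma^a}{\sqrt d},\qquad1\le a\le r+1.
\]
By Vandermonde's determinant, $y(Z)$ is a fixed invertible linear image of $r+1$ independent standardized chi-square variables. Its density $p_d$ converges with two derivatives, uniformly on compact sets, to a nondegenerate normal density.

Choose a smooth compactly supported $h$ on $\R^{r+1}$ with $\int h=0$ and $\int y_1h=-1$. Let $Z'$ have density
\[
1+\eta\,\frac{\partial_{r+1}h}{p_d}(y(z))
\]
with respect to the law of $Z$. Where this differs from one, the first two derivatives of $y(z)$ are bounded in operator norm, uniformly in $d$. For a small fixed $\eta>0$ and large $d$, the negative log-density of $Z'$ therefore has Hessian at least $I/2$.

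The density of $y(Z')$ is $p_d+\eta\,\partial_{r+1}h$. So the law of $(y_1,\dots,y_r)$ and the means of all $y_a$ are unchanged, whereas $\BE y_1y_{r+1}$ increases by $\eta$. The law of $Z'$ is invariant under orthogonal maps of each eigenspace, so it is symmetric and isotropic.

Use the second sample only. From disjoint pairs, form $U_i=(X_{2i-1}-X_{2i})/\sqrt2$, with covariance $\Gamma=\Sigma+\sigma^2I$. The inner products of the $U_i$ are determined by the distances. Take $r+1$ disjoint groups of $n=\min(d,\lfloor N/(4r+4)\rfloor)$ of these vectors. Let $S_1,\dots,S_r$ be the averages of $U_iU_i^\top$ over the first $r$ groups, and let $\Pi=S_1\cdots S_r$. Summing over the last group, define the distance-based statistic
\[
T=\frac1n\sum_i\bigl(\|U_i\|^2-\tr\Gamma\bigr)\bigl(\ip{U_i}{\Pi U_i}-\tr\Gamma^{r+1}\bigr).
\]
Its mean is
\[
\Cov\bigl(\|U\|^2,\ip{U}{\Gamma^rU}\bigr)=2\tr\Gamma^{r+2}+\tfrac12\kappa_4(Z)[\Sigma,\Sigma\Gamma^r].
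\]
The matrix $\Sigma\Gamma^r$ is $\Sigma^{r+1}$ plus a combination of $\Sigma,\dots,\Sigma^r$. Replacing $Z$ by $Z'$ thus increases the mean by $\eta d/2$.

Under both laws, $U$ has a bounded Poincar\'e constant. With \eqref{cw} this gives $\|\ip{U}{AU}-\tr(\Gamma A)\|_{L^4}\le C\|A\|$ and $\BE S_j^2\le C(d/n)I$. Hence $\BE\|\Pi\|^2\le Cd(d/n)^r$. The Efron--Stein inequality in $S_1,\dots,S_r$ gives
\[
\Var\tr(A\Pi)\le Cn^{-1}(d/n)^{r-1}\|A\|^2.
\]
Given $\Pi$, the mean of $T$ is $\tr(A_0\Pi)$, where $A_0=\BE[(\|U\|^2-\tr\Gamma)UU^\top]$ has norm at most $C\sqrt d$. Its conditional variance is at most
\[
C\,\frac dn\Bigl(\|\Pi\|^2+\bigl(\tr(\Gamma\Pi)-\tr\Gamma^{r+1}\bigr)^2\Bigr).
\]
Altogether $\Var T\le Cd(d/n)^{r+1}=o(d^2)$, and Chebyshev's inequality proves (a).

(b) Let $Z$ have independent centred standard exponential coordinates, and let $Z'$ have the law of $-Z$. From the first sample form $U_i=X_{3i-2}+X_{3i-1}-2X_{3i}$ for $i\le n=\lfloor N/6\rfloor$. Form $V_j$ from the second sample in the same way. The coordinates of $U_i$ are independent and centred, with third moment $-12$. The distance-based statistic $n^{-2}\sum_{i,j}\ip{U_i}{V_j}^3$ has mean $144d$ under the null hypothesis and $-144d$ under the alternative. By Hoeffding's decomposition, its variance is $O(d/n+d^3/n^2)=o(d^2)$.

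(c) Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^d$, and obtain $Z'$ by rotating the first two coordinates through $\pi/4$. The first marginals of $P$ and $P'$ differ and do not depend on $d$. Consider the largest difference between the two empirical measures over all half-spaces. It is invariant under isometries, so it is distance-based. Half-spaces have Vapnik--Chervonenkis dimension $d+1$, so this statistic is within $O_\PP(\sqrt{d/N})$ of its population value. That value is zero under the null hypothesis and bounded away from zero under the alternative.
\end{proof}

Part (a) shows that no exponent $r/(r+1)$ in Theorem~\ref{thmmain} can be increased. Part (b) shows that symmetry is needed beyond $N=\sqrt d$. Parts (b) and (c) also show that the exponents $1/2$ and $1$ in Theorem~\ref{thmsphere} are optimal, because $W^\circ$ has the same law under both hypotheses in those examples.

\section{Remarks and open problems}\label{secopen}

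For the model \eqref{model}, the results identify a loss of information that is intrinsic to interpoint distances. The logarithmic kernel may use the available information better or worse than other kernels. But no kernel, data-driven exponent or choice of $k$ can recover what the distances do not contain.

We have not proved the theorems for $\sigma=0$. For $N\le d^{r/(r+1)-\varepsilon}$, the bounds allow $\sigma=d^{-c}$ with a small $c=c(r,\varepsilon)>0$. Removing the error altogether would require a substitute for \eqref{phi} drawn from log-concavity alone.

The exponents are sharp, but the logarithmic factors are not claimed to be. In particular, it is open whether $N=o(d)$ suffices in the symmetric case of Theorem~\ref{thmsphere}.

Finally, the tests in Theorem~\ref{thmsharp}(a) and (b) can be computed in polynomial time, whereas we know no efficient algorithm for the test in (c). It would be of interest to know how many observations an efficient distance-based test needs in order to separate symmetric isotropic populations with a common radial law.

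\end{document}
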